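# A DIRECT COMPARISON OF THE CHEBYSHEV LEAST SQUARES AND MINIMAX POLYNOMIALS OVER TWO DISJOINT INTERVALS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the real polynomials of degree at most $n$ that equal 1 at the origin, and two intervals, one on each side of the origin, carrying equally normalized Chebyshev weights. Saad proved that the least squares and minimax polynomials of this class differ in size by a factor of at most $2(n+1)^{1/2}$, in the weighted norm as well as in the uniform norm. We obtain both comparisons from a single line of inequalities. The squared weighted norm is proportional to a sum of squares over $4n+2$ nodes, one of which can be placed at will, and it suffices to count the terms of this sum. The argument shows in addition that the *product* of the two norm ratios is at most $(4n+2)^{1/2}$.

## 1. Introduction

This paper deals with the theorem that justifies least squares polynomials in the solution of symmetric indefinite systems $Ax=f$. A polynomial iteration produces residuals $r_n=p_n(A)r_0$ with $p_n(0)=1$, so one wants $p_n$ to be small on two intervals enclosing the spectrum. Lebedev [7] and de Boor and Rice [4] studied the polynomial of least uniform norm. Saad [8] proposed to minimize a weighted $L_2$ norm instead, which is much easier in practice. His main result [8, Theorem 3.4] is that the loss is at most a factor $2(n+1)^{1/2}$, whichever of the two norms is used to measure it.

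The proof in [8] first bounds each norm by the other. One bound comes from the total mass of the weight. The other, an inequality of Jackson–Nikolskii type (see the survey [6]), requires a Chebyshev expansion on each interval, a formula for the norm in terms of the coefficients, and the Schwarz inequality. The two bounds are then chained together, once for each half of the theorem.

The second bound can also be obtained without orthogonal expansions. It follows from Fejér's inequality for nonnegative trigonometric polynomials [5]. Danchenko and Semin [3] and Chunaev and Danchenko [2, Theorems 2.4 and 3.1] prove such inequalities by moving a quadrature node to a prescribed point and discarding the other terms. Inserting this into Saad's argument gives the shortest proof that we can assemble from earlier work. It still consists of two norm inequalities followed by two chains.

We borrow the movable node, but use the quadrature formula as an identity for both extremal polynomials on the same nodes. The weighted norm then enters only through a ratio. The mass estimate and the second chain disappear, and the constant is simply the square root of the number of nodes. Counting nodes in this way is familiar from discrete least squares, as in Calvi and Levenberg [1]. The ingredients are thus known. Our contribution is the shorter argument, together with the sharper statement that it gives.

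Section 2 contains the complete proof, which relies on no cited result. Section 3, which is not needed for that proof, derives the a priori error bound of [8] with a smaller constant. Section 4 concludes.

## 2. Residual polynomials in two disjoint intervals

### 2.1. Definitions and notation

Let $a<b<0<c<d$ and $E=[a,b]\cup[c,d]$. Denote by $c_1,c_2$ the midpoints of the two intervals and by $d_1,d_2$ their half lengths. As in [8], the weights are

$$w_i(x)=\frac2\pi\,\bigl[d_i^2-(x-c_i)^2\bigr]^{-1/2},\qquad i=1,2,$$

and the norms are

$$\|p\|_C^2=\int_a^b p^2w_1\,dx+\int_c^d p^2w_2\,dx,\qquad \|p\|_\infty=\max_{x\in E}|p(x)|.$$

Fix $n\ge0$, and let $R_n$ be the set of real polynomials of degree at most $n$ with $p(0)=1$. The *least squares polynomial* $p_n^*$ minimizes $\|\cdot\|_C$ over $R_n$, and the *minimax polynomial* $p_n^\infty$ minimizes $\|\cdot\|_\infty$ over $R_n$. Both exist, because $R_n$ is a nonempty closed subset of a finite dimensional space.

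### 2.2. The weighted norm as a finite sum

The nodes of the next lemma are the projections of two regular polygons, inscribed in the circles that have the intervals as diameters. On each interval the formula is the classical trapezoidal rule, a special case of [2, formula (2.10)].

**Lemma 2.1:** *Every point of $E$ belongs to a list $x_1,\dots,x_{4n+2}$ of points of $E$, repetitions allowed, such that for all real polynomials $p$ of degree at most $n$,*

$$\sum_{j=1}^{4n+2}p(x_j)^2=\bigl(n+\tfrac12\bigr)\,\|p\|_C^2. \tag{2.1}$$

**Proof:** The given point equals $c_1+d_1\cos\theta$ or $c_2+d_2\cos\theta$ for some $\theta$. Put $N=2n+1$ and take the list

$$c_i+d_i\cos(\theta+2\pi k/N),\qquad i=1,2,\quad k=0,\dots,N-1.$$

The function $F(t)=p(c_1+d_1\cos t)^2+p(c_2+d_2\cos t)^2$ is a linear combination of $\cos mt$, $0\le m<N$. Hence

$$\frac1N\sum_{k=0}^{N-1}F(\theta+2\pi k/N)=\frac1\pi\int_0^\pi F(t)\,dt=\frac12\|p\|_C^2 .$$

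The first equality holds because, for $\cos mt$, both sides are 1 if $m=0$ and 0 if $0<m<N$ (the powers of an $N$-th root of unity other than 1 sum to zero over a period). The second is the substitution $x=c_i+d_i\cos t$, which turns $w_i\,dx$ into $(2/\pi)\,dt$. Multiplying by $N$ gives (2.1).

Q.E.D.

### 2.3. Comparison with the minimax polynomial

**Theorem 2.2:** *The ratios*

$$\rho=\frac{\|p_n^\infty\|_C}{\|p_n^*\|_C},\qquad \sigma=\frac{\|p_n^*\|_\infty}{\|p_n^\infty\|_\infty}$$

*satisfy $\rho\ge1$, $\sigma\ge1$ and $\rho\sigma\le(4n+2)^{1/2}$. In particular,*

$$\|p_n^*\|_C\le\|p_n^\infty\|_C\le2(n+1)^{1/2}\|p_n^*\|_C, \tag{2.2}$$

$$\|p_n^\infty\|_\infty\le\|p_n^*\|_\infty\le2(n+1)^{1/2}\|p_n^\infty\|_\infty. \tag{2.3}$$

**Proof:** The minimality of the two polynomials gives $\rho\ge1$ and $\sigma\ge1$. Choose the nodes of Lemma 2.1 so that they include a point where $|p_n^*|$ attains its maximum on $E$. Then

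$$\rho^2\|p_n^*\|_\infty^2\;\le\;\rho^2\sum_j p_n^*(x_j)^2\;=\;\sum_j p_n^\infty(x_j)^2\;\le\;(4n+2)\,\|p_n^\infty\|_\infty^2, \tag{2.4}$$

where the equality comes from (2.1). Thus $\rho\sigma\le(4n+2)^{1/2}<2(n+1)^{1/2}$. Since both factors are at least 1, each obeys the same bound.

Q.E.D.

Inequalities (2.2) and (2.3) are (3.44) and (3.45) of [8], so Theorem 3.4 of that paper is proved in full. The bound on $\rho\sigma$ says more: the two losses share one factor $(4n+2)^{1/2}$, and the smaller of them never exceeds $(4n+2)^{1/4}$.

The proof does not depend on there being exactly two intervals. For $\ell$ intervals, each with its Chebyshev weight normalized as above, one takes $2n+1$ nodes in each. The same line then gives $\rho\sigma\le[\ell(2n+1)]^{1/2}$.

## 3. Application to indefinite systems

### 3.1. A smaller constant in the uniform norm

For the iteration it is the uniform norm of $p_n^*$ that matters. Its bound can be nearly halved by the standard fact that reflection about a least squares solution preserves the norm.

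**Proposition 3.1:** *For every $p\in R_n$,*

$$\|p_n^*\|_\infty\le\Bigl[\tfrac12+\bigl(n+\tfrac12\bigr)^{1/2}\Bigr]\,\|p\|_\infty. \tag{3.1}$$

**Proof:** The polynomial $p_n^*+t(p-p_n^*)$ lies in $R_n$ for all real $t$. Its squared weighted norm is a polynomial in $t$ of degree at most two, minimal at $t=0$, and hence even. Taking $t=\pm1$ shows that $q=2p_n^*-p$ satisfies $\|q\|_C=\|p\|_C$.

With nodes chosen to include a maximum point of $|q|$ on $E$, Lemma 2.1 gives

$$\|q\|_\infty^2\le\sum_j q(x_j)^2=\sum_j p(x_j)^2\le(4n+2)\|p\|_\infty^2 .$$

Since $p_n^*=(p+q)/2$, the triangle inequality yields (3.1).

Q.E.D.

### 3.2. An a priori error bound

The Generalized Chebyshev Iteration of [8] has residuals $r_n=p_n^*(A)r_0$. Below, $\|\cdot\|$ is the Euclidean norm, and $T_k$ is the Chebyshev polynomial defined by $T_k(\cos t)=\cos kt$.

**Theorem 3.2:** *Let $A$ be real and symmetric with spectrum in $E$. Put $m=\min\{|b|,c\}$, $M=\max\{|a|,d\}$ and $k=\lfloor n/2\rfloor$. Then*

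$$\|r_n\|\le\frac{\frac12+\bigl(n+\frac12\bigr)^{1/2}}{T_k\!\left(\frac{M^2+m^2}{M^2-m^2}\right)}\;\|r_0\|. \tag{3.2}$$

**Proof:** We use the classical comparison polynomial in $x^2$, as in [8]. The function $g(x)=(M^2+m^2-2x^2)/(M^2-m^2)$ maps $E$ into $[-1,1]$, and $g(0)>1$. Therefore $p(x)=T_k(g(x))/T_k(g(0))$ belongs to $R_n$, and $\|p\|_\infty\le1/T_k(g(0))$.

Expanding $r_0$ in an orthonormal eigenbasis of $A$ gives $\|r_n\|\le\|p_n^*\|_\infty\|r_0\|$. Proposition 3.1 completes the proof.

Q.E.D.

This implies Theorem 4.3 of [8], where the numerator is $2(n+1)^{1/2}$.

## 4. Conclusion

For Chebyshev weights on two intervals, the comparison between the least squares and minimax polynomials reduces to the identity (2.1) and the single line (2.4). That line uses only that a sum of $4n+2$ squares lies between its largest term and $4n+2$ times that term. We do not claim that the resulting constants are best possible.
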